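# Optimal Bandit Regret on Every Decision Tree with Sequence-Weighted Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capped implicit exploration (CIX) turns any full-monitoring algorithm into a bandit algorithm for a repeated partially observable history process (POHP). The cost of this reduction grows with the square root of the number of pure policies, $|\mathcal X|$, which can be exponential in the size of the agent's decision tree. We introduce sequence-weighted exploration (SWX), a black-box reduction that uses the same feedback and costs $O\big((\kappa+\sqrt{n\log(1/\delta)})\sqrt T\big)$ with probability $1-\delta$. Here $n$ is the number of leaves of the tree and $\kappa$ is the value of a convex program. The resulting regret is never of larger order than the $\sqrt{nT\log(|\mathcal X|/\delta)}$ achieved by linear bandit algorithms, and it can be polynomially smaller. We also prove a matching lower bound for every tree. This determines the minimax high-probability regret over long horizons up to a universal constant, with no logarithmic or depth-dependent gap.

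## 1 Introduction

Morrill et al. (2022) use a capped form of implicit exploration (Kocák et al., 2014; Neu, 2015) to reduce bandit learning in a POHP to full monitoring. Their main theorem bounds regret by $g+h$, where $g$ is the regret of the full-monitoring algorithm and $h$ is the slack of the reduction. At its best tuning, $h$ has order $\sqrt{|\mathcal X|T\log(|\mathcal X|/\delta)}$. This order is optimal when the agent makes a single decision (Bacchiocchi et al., 2026), but it ignores the structure that policies share in a sequential problem.

With perfect recall, returns are linear in a representation of dimension $\Theta(n)$. Farina et al. (2021) use this fact in a reduction whose guarantee holds in expectation. The linear bandit algorithm of Zimmert and Lattimore (2022) gives regret $O(\sqrt{nT\log(|\mathcal X|/\delta)})$ with high probability. Maiti et al. (2025) attain that rate efficiently up to logarithms, through shortest paths, and show that it is nearly optimal for worst-case graphs. Under full monitoring, the optimal rate is known on every tree up to a constant (Soleymani et al., 2026). Faster bandit rates are available when the agent also observes a trajectory (Kozuno et al., 2021; Fiegel et al., 2023), which the CIX theorem does not assume.

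We give a reduction whose slack has the optimal order on every tree. It assigns a separate exploration rate to each leaf, and it replaces the union bound over policies with a perturbed maximum. The same perturbed maximum supplies a full-monitoring algorithm for which $g$ has the order of $h$. We then show that an adaptive opponent can force this much regret on any bandit algorithm, whether or not that algorithm is a reduction.

## 2 Background

### 2.1 POHPs and Decision Trees

In a POHP, an agent alternates with a *daimon* that controls the rest of the environment. We consider finite POHPs in which the agent has perfect recall. A *sequence* is either the root $\varnothing$ or a pair $sa$ of an agent state and an action. Each state $s$ has a parent sequence $p(s)$, so states and sequences form the agent's *decision tree*. We contract states that have only one action. The *leaves*, $\mathcal Z$, are the sequences with no child state, and $n=|\mathcal Z|\ge2$.

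A *flow* is a real vector $\alpha$, indexed by sequences, with $\sum_a\alpha_{sa}=\alpha_{p(s)}$ for all $s$. A flow is determined by its leaf coordinates, and all inner products below are over leaves. A *plan* is a non-negative flow with $\alpha_\varnothing=1$. The pure policies, $\mathcal X$, are the $0/1$ plans, and we identify each with its set of leaves. A mixed policy is represented by its mean, which is a plan. Expected return is linear in the plan (von Stengel, 1996). For a positive plan $\mu$, we write $X\sim\mu$ when the action at each state $s$ is drawn independently with probabilities $\mu_{sa}/\mu_{p(s)}$.

Our upper bounds also apply to any finite policy set without perfect recall, by treating the policies as the actions of a single state.

### 2.2 The Bandit Setting and CIX

On round $t$, the daimon's policy determines a linear expected return function $\upsilon^t:\mathcal X\to[-G,0]$. The daimon may use earlier rounds and its own randomness, but not the agent's current draw. The agent plays $X^t\in\mathcal X$ and observes only $\upsilon^t(X^t)$. Its regret is
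$$\rho^{1:T}(x)=\sum_{t=1}^T\big(\upsilon^t(x)-\upsilon^t(X^t)\big).$$
With scalar parameters $\eta^t$, the slack in the CIX theorem is
$$G|\mathcal X|\sum_{t=1}^T\eta^t+\frac G2\Big(1+\frac1{\min_t\eta^t}\Big)\log\frac{|\mathcal X|+1}{\delta}.$$

Throughout, $\log$ is the natural logarithm, $H_k=\sum_{i\le k}1/i$, and $O(\cdot)$ hides only universal constants.

## 3 The Complexity of a Decision Tree

Let $(E_z)_{z\in\mathcal Z}$ be independent exponential variables with mean one. For rates $\eta\in(0,\infty)^{\mathcal Z}$, define
$$R(\eta)=\mathbb E\max_{x\in\mathcal X}\sum_z\frac{x_zE_z}{\eta_z},\qquad \kappa=\frac12\min_\eta\big(R(\eta)+\|\eta\|_1\big).$$
The objective is convex in the variables $1/\eta_z$. Its first term will bound estimation error, and its second will pay for exploration.

A simple recursion approximates $\kappa$. Give each leaf the value $1$, each state the Euclidean norm of its children's values, and each other sequence the sum of its children's values. Let $V$ be the value of the root.

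**Proposition 1.** *The minimum defining $\kappa$ is attained at some $\eta^*$. If $x^*$ is the random maximizer in $R(\eta^*)$, then*
$$\kappa=R(\eta^*)=\|\eta^*\|_1=\sum_z\sqrt{\mathbb E[x^*_zE_z]}.$$
*Moreover, $n\le|\mathcal X|$,*
$$V\le\kappa\le V\sqrt{H_n},\qquad\text{and}\qquad\tfrac12nH_{\lceil n/2\rceil}\le\kappa^2\le4n\log|\mathcal X|.$$

**The proof is in Appendix A.**

## 4 Sequence-Weighted Exploration

Designate one child state of every non-leaf sequence other than $\varnothing$. The *anchor* $r(z)$ of a leaf $z$ is $p(s)$, where $s$ is the first non-designated state on the path upward from $z$.

Given rates $\eta$, each leaf $z$ places mass $\eta_z$ on itself and mass $\eta_z$ on its anchor. Let $\omega_v$ be the mass on sequence $v$, and let $\Omega_v$ be the total mass on $v$ and its descendants. The *exploration plan* $\nu$ chooses action $a$ at state $s$ with probability proportional to $\Omega_{sa}$.

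**Definition 1.** Given a recommended plan $\pi$ and rates $\eta$, let $\gamma=\min\{2\|\eta\|_1,1/2\}$ and $\mu=(1-\gamma)\pi+\gamma\nu$. SWX plays $X\sim\mu$. If $\|\eta\|_1\le1/4$, its utility estimate is
$$\hat\upsilon(x)=\sum_zx_z\left[\Big(\upsilon(X)+\frac G2\Big)\Big(\frac{X_z}{\mu_z}-\frac{X_{r(z)}}{\mu_{r(z)}}\Big)+\frac{G\eta_z}{\mu_z}\right].$$
Otherwise, $\hat\upsilon=0$.

The first term estimates the advantage of $x$ over $\mu$ and is closely related to the estimators of Farina et al. (2021) and Maiti et al. (2025). The second is the bonus of Exp3.P (Auer et al., 2002), with one rate per leaf. Unlike CIX, SWX mixes a vanishing amount of explicit exploration into the recommendation. Given $\pi$ and $\eta$, a round takes time linear in the size of the tree.

**Theorem 1.** *Fix rate vectors $\eta^1,\eta^2,\ldots$, and let any full-monitoring algorithm choose $\pi^t$ from the earlier SWX estimates. For every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $x\in\mathcal X$ satisfy $\rho^{1:T}(x)\le g+h$. Here*
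$$g=\max_{x\in\mathcal X}\sum_{t=1}^T\big(\hat\upsilon^t(x)-\hat\upsilon^t(\pi^t)\big)$$
*is the algorithm's regret under the estimates, and*
$$h=G\left(R(\underline\eta)+5\sum_{t=1}^T\|\eta^t\|_1+\frac2\lambda\log\frac3\delta+\sqrt{\frac T2\log\frac3\delta}\right),$$
*where $\underline\eta_z=\min_{t\le T}\eta^t_z$ and $\lambda=\min_z\underline\eta_z$. If $\eta^t_z=(\eta^*_z+\xi/\sqrt n)/\sqrt t$ for some $\xi>0$, then*
$$h\le G\sqrt T\left(11\kappa+\Big(10\xi+\frac2\xi\log\frac3\delta\Big)\sqrt n+\sqrt{\frac12\log\frac3\delta}\right).$$

As with CIX, this schedule needs neither $T$ nor $\delta$. By Proposition 1, its slack is at most a constant multiple of the CIX bound with the same $\xi$.

For the full-monitoring algorithm, we use follow the perturbed leader (Kalai and Vempala, 2005). With independent standard Laplace variables $\zeta_z$, let
$$\pi^t=\mathbb E_\zeta\Big[\operatorname*{arg\,max}_{x\in\mathcal X}\Big(\frac1G\sum_{i<t}\hat\upsilon^i(x)+\sum_z\frac{x_z\zeta_z}{\eta^t_z}\Big)\Big].\tag{1}$$

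**Corollary 1.** *Use (1) and the schedule of Theorem 1 with $\xi=\sqrt{\log(4/\delta)}$. For every $T$, with probability at least $1-\delta$,*
$$\max_x\rho^{1:T}(x)\le20G\big(\kappa+\sqrt{n\log(4/\delta)}\big)\sqrt T.$$

**Both proofs are in Appendix B.** Neither term can be improved on any tree.

**Theorem 2.** *There are universal constants $c,\delta_0>0$ and a polynomial $T_0$ with the following property. Every decision tree is the tree of a POHP in which, for all $\delta\le\delta_0$ and $T\ge T_0(n,1/\delta)$, every bandit algorithm faces a daimon such that*
$$\mathbb P\Big[\max_x\rho^{1:T}(x)\ge cG\big(\kappa+\sqrt{n\log(1/\delta)}\big)\sqrt T\Big]>\delta.$$

**The proof is in Appendix C.**

## 5 Examples

How much does the shape of the tree matter? Suppose the daimon sends the agent to one of several states, the $i$th having $K_i$ actions, and the agent acts once. The program defining $\kappa$ separates across states. By convexity and symmetry, $\kappa=\sum_i\sqrt{K_iH_{K_i}}$. The table shows the order of the coefficient of $G\sqrt T$ at constant confidence.

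| Tree | CIX slack | Zimmert and Lattimore | SWX (optimal) |
|---|---|---|---|
| One state with $K$ actions | $\sqrt{K\log K}$ | $\sqrt{K\log K}$ | $\sqrt{K\log K}$ |
| $m$ binary states | $2^{m/2}\sqrt m$ | $m$ | $m$ |
| $m$ binary states and one with $m^2$ actions | $2^{m/2}m^{3/2}$ | $m^{3/2}$ | $m\sqrt{\log m}$ |

The last row improves $n^{3/4}$ to $\sqrt{n\log n}$. Maiti et al. (2026) use this example for an analogous separation in stochastic best-arm identification. The first two rows show that both ends of $V\le\kappa\le V\sqrt{H_n}$ are attained up to constants, so $V$ alone does not determine the rate.

## 6 Conclusion

SWX retains the black-box, horizon-free form of the CIX theorem while reducing its slack to the optimal order on every decision tree. For small $\delta$ and long horizons, the minimax regret at confidence $1-\delta$ is $\Theta\big(G(\kappa+\sqrt{n\log(1/\delta)})\sqrt T\big)$. We have not optimized constants, and we treat $\eta^*$ and the expectation in (1) as exactly computable.

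Several questions remain. Can the same slack be achieved with purely implicit exploration? What is the exact order against an oblivious daimon? Does a softmax learner such as NeuRD benefit from leaf-dependent rates?

## A Proof of Proposition 1

Make the tree binary by replacing each state with $\vee$ nodes and each non-leaf sequence with $\wedge$ nodes, contracting nodes that have one child. This does not change $V$. Call a set of leaves *feasible* if some pure policy contains it. Equivalently, no two of its elements have a $\vee$ node as their lowest common ancestor. A subtree $B$ has $n_B$ leaves and value $V_B$.

**Lemma 1.**

*(a) $\sqrt{n_B}\le V_B\le n_B$, and every feasible subset of $B$ has at most $V_B$ elements.*

*(b) If $x$ is a random feasible set and the subtrees $B_i$ are disjoint, then $\sum_iV_{B_i}\sqrt{\mathbb P[x\text{ meets }B_i]}\le V$. In particular, $\sum_z\sqrt{\mu_z}\le V$ for every plan $\mu$.*

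*(c) Some plan $\bar\mu$ satisfies $\sum_z\sqrt{\bar\mu_z}=V=\sum_zx_z/\sqrt{\bar\mu_z}$ for all $x\in\mathcal X$.*

*Proof.* Part (a) follows by induction.

For (b), the sum over the $B_i$ inside $B$ is at most $V_B\sqrt{\mathbb P[x\text{ meets }B]}$, again by induction. At a $\wedge$ node, each child is met with probability at most that of $B$. At a $\vee$ node, the children are met on disjoint events, and Cauchy–Schwarz applies.

For (c), split the flow at each $\vee$ node in proportion to the squared values of its children. By induction, if flow $q$ enters $B$, the first sum over $B$ equals $V_B\sqrt q$. The second equals $V_B/\sqrt q$ whenever $x$ meets $B$. ∎

*Proof of Proposition 1.* The minimum is attained because $R(\eta)\ge1/\eta_z$ for every $z$. The maximizer $x^*$ is almost surely unique, so the derivative of $R$ with respect to $1/\eta_z$ at $\eta^*$ is $\mathbb E[x_z^*E_z]$. Stationarity gives $\mathbb E[x^*_zE_z]=(\eta^*_z)^2$, which implies the stated identities.

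At a state, leaf counts and policy counts both add. At a sequence, leaf counts add, while policy counts multiply and are each at least two. Hence $n\le|\mathcal X|$.

We have $R(\eta)+\|\eta\|_1\ge\sum_z(\bar\mu_z/\eta_z+\eta_z)\ge2V$. Taking $\eta_z=\sqrt{H_n\bar\mu_z}$ and using $\mathbb E\max_zE_z=H_n$ gives $\kappa\le V\sqrt{H_n}$.

At least $n/2$ leaves have $\eta^*_z\le2\kappa/n$, so $\kappa=R(\eta^*)\ge nH_{\lceil n/2\rceil}/(2\kappa)$.

Finally, the leaves of any $x$ can be switched to other actions independently, so $2^{|x|}\le|\mathcal X|$. Since $\mathbb Ee^{E_z/2}=2$, Jensen's inequality gives $R(\mathbf 1)\le2\log\sum_x2^{|x|}\le4\log|\mathcal X|$. Optimizing over constant rates gives $\kappa^2\le nR(\mathbf1)$. ∎

## B Proofs of Theorem 1 and Corollary 1

Rescale so that $G=1$. Write $\|w\|_\eta=\sum_z\eta_z|w_z|$ and $S=\|\eta\|_1$. Call a round *regular* if $S\le1/4$. On a regular round, $\hat\upsilon(x)=\langle d+\beta,x\rangle$, where
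$$\Delta_z=\frac{X_z}{\mu_z}-\frac{X_{r(z)}}{\mu_{r(z)}},\qquad d=\big(\upsilon(X)+\tfrac12\big)\Delta,\qquad\beta_z=\frac{\eta_z}{\mu_z}.$$

**Lemma 2.** *On a regular round:*

*(a) $\mathbb E\langle d,\alpha\rangle=\upsilon(\alpha)-\upsilon(\mu)$ for every plan $\alpha$.*

*(b) $\mathbb E\langle d,\alpha\rangle^2\le\frac14\sum_z\alpha_z^2/\mu_z$ for every flow $\alpha$.*

*(c) $\|d\|_\eta\le1/2$, $\|\beta\|_\eta\le1/4$, and $\langle\beta,\pi\rangle\le2S$.*

*Proof.* Define a symmetric bilinear form on flows by
$$K(\alpha',\alpha)=\sum_s\Big(\sum_a\frac{\alpha'_{sa}\alpha_{sa}}{\mu_{sa}}-\frac{\alpha'_{p(s)}\alpha_{p(s)}}{\mu_{p(s)}}\Big)=\sum_z\frac{\alpha'_z\alpha_z}{\mu_z}-\sum_{s\text{ non-designated}}\frac{\alpha'_{p(s)}\alpha_{p(s)}}{\mu_{p(s)}}.$$
Then $K(\mu,\alpha)=0$ and $K(\alpha,\alpha)\le\sum_z\alpha_z^2/\mu_z$. The leaves whose first non-designated ancestor is $s$ carry total flow $\alpha_{p(s)}$. Therefore $\langle\Delta,\alpha\rangle=K(X,\alpha)$.

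Fix a sequence $v$ and multiply the first expression for $K(X,\alpha)$ by $X_v$. If $s$ is not on the path to $v$, averaging over the action at $s$ makes its term vanish. When $X_v=1$, the remaining terms telescope to $\alpha_v/\mu_v-\alpha_\varnothing$. Thus
$$\mathbb E[X\,K(X,\alpha)]=\alpha-\alpha_\varnothing\mu.$$
Applying the linear function $x\mapsto\upsilon(x)+x_\varnothing/2$ to both sides proves (a). Applying $K(\cdot,\alpha)$ gives $\mathbb EK(X,\alpha)^2=K(\alpha,\alpha)$, which proves (b).

For (c), induction from the leaves shows that, whenever $x\in\mathcal X$ and $x_v=1$,
$$\sum_{u\text{ at or below }v}\frac{\omega_ux_u}{\nu_u}=\frac{\Omega_v}{\nu_v}.\tag{2}$$
Since $\Omega_\varnothing=2S$ and $\mu\ge2S\nu$, we get $\|\Delta\|_\eta\le\sum_v\omega_vX_v/\mu_v\le1$. The same identity gives $\eta_z/\mu_z\le1$, so $\|\beta\|_\eta\le S$. The last claim follows from $\pi\le2\mu$. ∎

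The next lemma uses the smoothing and density-ratio ideas of Abernethy et al. (2015, 2019). Define
$$\Phi_\eta(L)=\mathbb E\max_{x\in\mathcal X}\sum_zx_z(L_z+\zeta_z/\eta_z).$$
This function is convex, $\Phi_\eta(L)\ge\max_x\langle L,x\rangle$, and $\Phi_\eta(0)\le R(\eta)$.

**Lemma 3.** *Let $q$ and $Q$ be the gradient and Hessian of $\Phi_\eta$ at $L$. Then $q$ is a plan, $Q=\sum_i\alpha_i\alpha_i^\top$ for some flows $\alpha_i$, and $|Q_{zz'}|\le q_z\eta_{z'}$. If $\|w\|_\eta\le1$, then $D=\Phi_\eta(L+w)-\Phi_\eta(L)-\langle q,w\rangle$ satisfies*
$$0\le D\le\min\{\|w\|_1,\ (e-2)\,w^\top Qw\}.$$

*Proof.* Let $f(y)\propto e^{-\|y\|_\eta}$ be the perturbation density, and let $x(y)$ maximize $\langle y,x\rangle$. Then $q=\int x(y)f(y-L)\,dy$. Differentiating $f$ shows that the Hessian is continuous and gives the bound on its entries. It is positive semidefinite, and its columns are derivatives of plans, hence flows. Its spectral decomposition supplies the $\alpha_i$.

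Second differences of $y\mapsto\max_x\langle y,x\rangle$ are non-negative. Shifting $f$ by $tw$, for $t\in[0,1]$, multiplies it by at most $e^t$. Integrating the second differences against $f$ and taking a limit gives $w^\top\nabla^2\Phi_\eta(L+tw)w\le e^tw^\top Qw$. Taylor's formula and $\int_0^1(1-t)e^t\,dt=e-2$ give the quadratic bound. The bound $\|w\|_1$ holds because all gradients lie in $[0,1]^{\mathcal Z}$. ∎

*Proof of Theorem 1.* Let $\mathbb E_t$ condition on everything before the draw of $X^t$, including $\upsilon^t$. On regular rounds put $w^t=\mathbb E_td^t-d^t$, and on other rounds put $w^t=\beta^t=0$. On a regular round, Lemma 2(a) gives
$$\upsilon^t(x)-\upsilon^t(\mu^t)=\underbrace{\hat\upsilon^t(x)-\hat\upsilon^t(\pi^t)}_{\text{full-monitoring regret}}+\underbrace{\langle w^t-\beta^t,x\rangle-\langle w^t,\pi^t\rangle}_{\text{estimation error}}+\underbrace{\upsilon^t(\pi^t)-\upsilon^t(\mu^t)+\langle\beta^t,\pi^t\rangle}_{\le4S^t}.$$
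On other rounds, the left side is at most $1<4S^t$. With $L^t=\sum_{i\le t}(w^i-\beta^i)$, it follows that
$$\rho^{1:T}(x)\le g+4\sum_tS^t+\langle L^T,x\rangle-\sum_t\langle w^t,\pi^t\rangle+\sum_t\big(\upsilon^t(\mu^t)-\upsilon^t(X^t)\big).\tag{3}$$
We bound the last three terms, each with failure probability $\delta/3$.

Let $\Phi=\Phi_{\underline\eta}$. On a regular round, take $q$, $Q$ and $D$ from Lemma 3 at the point $L^{t-1}-\beta^t$ with increment $w^t$. This is allowed because $\lambda\|w^t\|_1\le\|w^t\|_{\underline\eta}\le1$. Centering does not increase second moments, so Lemma 2(b) gives
$$\lambda\,\mathbb E_t\langle q,w^t\rangle^2\le\tfrac14\langle q,\beta^t\rangle,\qquad\mathbb E_tD\le\frac{e-2}4\sum_z\frac{Q_{zz}}{\mu^t_z}\le\frac{e-2}4\langle q,\beta^t\rangle.\tag{4}$$
The increment $I=\Phi(L^t)-\Phi(L^{t-1}-\beta^t)=\langle q,w^t\rangle+D$ is at most $\|w^t\|_1$, so $\lambda I\le1$. Hence $e^{\lambda I}\le e^{\lambda\langle q,w^t\rangle}+e\lambda D$. Using $e^y\le1+y+(e-2)y^2$ for $y\le1$,
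$$\mathbb E_te^{\lambda I}\le1+\frac{(e-2)(1+e)}4\lambda\langle q,\beta^t\rangle\le e^{\lambda\langle q,\beta^t\rangle}.$$
Convexity gives $\Phi(L^{t-1}-\beta^t)\le\Phi(L^{t-1})-\langle q,\beta^t\rangle$. Therefore $e^{\lambda\Phi(L^t)}$ is a supermartingale, and Markov's inequality yields
$$\max_x\langle L^T,x\rangle\le\Phi(L^T)\le R(\underline\eta)+\lambda^{-1}\log(3/\delta).$$

The first inequality in (4) also holds with $\pi^t$ in place of $q$. Thus $\mathbb E_te^{-\lambda\langle w^t,\pi^t\rangle}\le e^{\lambda S^t}$, and
$$-\sum_t\langle w^t,\pi^t\rangle\le\sum_tS^t+\lambda^{-1}\log(3/\delta).$$

The last term of (3) is at most $\sqrt{(T/2)\log(3/\delta)}$ by the Azuma–Hoeffding inequality. This proves the general bound.

For the stated schedule, substitute $R(\underline\eta)\le\kappa\sqrt T$, $\sum_tS^t\le2(\kappa+\xi\sqrt n)\sqrt T$, and $\lambda\ge\xi/\sqrt{nT}$. ∎

*Proof of Corollary 1.* Let $\Phi_t=\Phi_{\eta^t}$, and let $\Phi_0$ be the unperturbed maximum. Subadditivity of the maximum gives $\Phi_t-\Phi_{t-1}\le(\sqrt t-\sqrt{t-1})R(\eta^1)$. The plan (1) is the gradient of $\Phi_t$ at the cumulative estimate. Telescoping gives
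$$g\le R(\eta^T)+\sum_tD^t,$$
where $D^t$ is the remainder in Lemma 3 for the increment $d^t+\beta^t$, or zero on a non-regular round. By Lemmas 2 and 3,
$$\mathbb E_tD^t\le2(e-2)\big(\mathbb E_t[d^{t\top}Qd^t]+\beta^{t\top}Q\beta^t\big)\le2(e-2)\big(\tfrac14+\tfrac14\big)\langle\beta^t,\pi^t\rangle\le2(e-2)S^t.$$
Also $0\le\lambda D^t\le1$, so $\mathbb E_te^{\lambda D^t}\le1+(e-1)\lambda\mathbb E_tD^t\le e^{3\lambda S^t}$. With probability $1-\delta/4$,
$$g\le R(\eta^T)+3\sum_tS^t+\lambda^{-1}\log(4/\delta)\le7\big(\kappa+\sqrt{n\log(4/\delta)}\big)\sqrt T.$$
Theorem 1 with failure probability $3\delta/4$ gives $h\le13\big(\kappa+\sqrt{n\log(4/\delta)}\big)\sqrt T$. ∎

## C Proof of Theorem 2

We use four standard facts without proof.

- **Harris's inequality** (Harris, 1960). Under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event.
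- **Sequential domination.** Suppose each of finitely many binary variables has conditional mean at most $q_i$ given its predecessors. Then they can be coupled below independent Bernoulli variables with means $q_i$.
- **Cantelli's inequality.** For $a>0$, $\mathbb P[Y\ge\mathbb EY-a]\ge a^2/(a^2+\operatorname{Var}Y)$.
- **Gaussian Poincaré inequality.** The variance of a maximum of finitely many jointly Gaussian variables is at most their largest variance.

### C.1 One Level per Leaf

The daimon in Section C.2 exploits one size of deviation at each leaf, whereas the formula $\kappa=\sum_z\sqrt{\mathbb E[x^*_zE_z]}$ can draw on many sizes of each $E_z$. We first show that this restriction costs only a constant factor.

A *scheme* consists of levels $k_z\ge1$, independent Bernoulli variables $Y_z$ with means $e^{-k_z}$, and a random feasible set $A\subseteq\{z:Y_z=1\}$. Its value is $\sum_z\sqrt{k_z\mathbb P[z\in A]}$. Let $W$ be the supremum of these values.

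**Lemma 4.** $\kappa=O(W)$.

*Proof.* Take $k_z=1$ and intersect $\{z:Y_z=1\}$ with an independent draw from $\bar\mu$. This shows that $V\le\sqrt e\,W$, so it suffices to prove $\kappa=O(W+V)$. Write $x=x^*$. We will gather the large values of $E_z$ into clusters and move each cluster's weight to a leaf reserved for that weight. The clusters combine heavy paths (Sleator and Tarjan, 1983) with the stopping rule of Calderón and Zygmund (1952).

**Step 1: clusters.** For a set of leaves $C$, let $M(C)$ be the largest sum of the $E_z$ over a feasible subset of $C$. For a subtree $B$, let $\tau_B$ be the least power of two that is at least $4V_B\log(2n_B)$. A leaf has $\tau=4$. By Lemma 1(a),
$$\mathbb Ee^{M(B)/2}\le(2n_B)^{V_B}\le e^{\tau_B/4}.$$

Starting with $B$ equal to the whole binary tree, follow the child with more leaves from the root of $B$ down to a leaf. The subtrees hanging off this path, together with its end leaf, are the *pieces owned by $B$*. Each has at most $n_B/2$ leaves. Repeat the construction inside every non-leaf piece.

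A hanging piece has type $\wedge$ or $\vee$ according to its parent. A *group* consists of all hanging pieces $P$ with the same owner, type, $\tau_P$, and $\lfloor\log_2n_P\rfloor$. Each end leaf forms its own group. Number the pieces of a group $1,\ldots,r$, going downward along the path for type $\wedge$ and upward for type $\vee$.

A *cluster* of the group is an integer interval $[a2^j,(a+1)2^j)$, with integers $a\ge1$ and $j\ge0$, that meets $[1,r]$. Its leaves are those of the pieces it indexes. Its threshold is $\tau_C=2^j\tau_P$, and it is *top* if $a=1$.

Clusters form a tree whose root is $\mathcal Z$, with the threshold of the whole tree. The parent of a non-top cluster is the cluster of twice its length that contains it. The parent of a top cluster is its owner, viewed as a cluster of length one or as the root. Incomparable clusters have disjoint leaves. Since $M$ is subadditive and different pieces of a group are independent,
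$$\mathbb P[M(C)\ge k]\le e^{-k/4}\qquad\text{for }k\ge\tau_C.\tag{5}$$

Call $C$ *hot* if $M(C)\ge\tau_C$. A non-root cluster is *active* if it is hot and no proper ancestor is hot. Its *level* $k(C)$ is the largest power of two not exceeding $M(C)$. Because its parent is not hot,
$$k(C)=\tau_C\ \text{ if $C$ is not top},\qquad\tau_C\le k(C)<\tau_B\ \text{ if $C$ is top with owner $B$}.\tag{6}$$
Active clusters are disjoint. Unless the root is hot, they contain every leaf with $E_z\ge4$.

**Step 2: independent certificates.** We claim that there are independent Bernoulli variables $Y_{C,k}$, with means $e^{-k/4}$, such that $Y_{C,k}=1$ whenever $C$ is active with level $k$.

First test whether the root is hot, and stop if it is. Otherwise, go through the finitely many pairs $(C,k)$ allowed by (6), with ancestors first and with decreasing $k$ for each $C$. Test whether $M(C)\ge k$, unless a test has already succeeded for $C$ or an ancestor. The successful tests identify exactly the active clusters and their levels.

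When $(C,k)$ is tested, all earlier successes concern leaves outside $C$, and all earlier failures are decreasing events. Condition on the variables outside $C$. Harris's inequality and (5) bound the conditional probability of success by $e^{-k/4}$. Sequential domination proves the claim.

**Step 3: tokens.** A *token* has a target cluster, a level, and a cover consisting of consecutive pieces. Initially, each active cluster $C$ that meets $x$ has a token with target $C$, level $k(C)$, and cover $C$.

In each group, let $I$ be the last such cluster, if there is one. If $I$ has length at least two, let $I^-$ be the cluster of half its length immediately before it. Note that $I^-$ is top exactly when $I$ is. Make one of the following changes.

1. If $I^-$ lies in an active cluster $C$ with $k(C)\ge k(I)$, replace the tokens of $I$ and of $C$ (if it has one) by a token with target $C$, level $k(C)$, and cover $C\cup I$.
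2. Otherwise, replace the token of $I$ by a *shifted* token with target $I^-$, level $k(I)$, and cover $I^-\cup I$.

After treating all groups, delete every token whose cover lies inside the target of a shifted token.

In the second case, no proper ancestor of $I^-$ is hot. Indeed, its ancestors outside the group are also ancestors of $I$. It has proper ancestors inside the group only if $I$ is not top, and these have thresholds at least $\tau_I=k(I)$, so a hot one would put us in the first case. It follows that $M(I^-)<k(I)$, since $I^-$ is either not hot or active with a smaller level.

The surviving tokens have three properties.

*(i) Their covers are disjoint.* Within a group, this follows from the preceding paragraph and the deletion rule. If covers from different groups intersect, one group lies inside a piece of the other cover. That piece belongs to no active cluster of its own group, since it contains an active cluster from a deeper group. It therefore lies in a shifted target, and the inner token was deleted.

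*(ii) Unless the root is hot, the covers contain every $z\in x$ with $E_z\ge4$. The sum of $x_zE_z$ over a cover of level $k$ is at most $4k$.* The first claim holds because every deleted cover lies in a strictly larger cover. The second holds because a cover consists of at most two clusters, each with $M<2k$.

*(iii) Choosing any one leaf from each target gives a feasible set.* By construction, every cover meets $x$, and for each piece of a target, $x$ meets that piece or a later piece of its group.

Suppose two chosen leaves have a $\vee$ node as their lowest common ancestor, on the path of owner $B$. They lie in pieces $P$ and $P'$ owned by $B$, where $P$ has type $\vee$ and $P'$ is lower on the path. By (i), neither cover contains $B$. So each token comes from a group owned by $B$ or from a group inside its own piece. In either case, $x$ meets each of $P$ and $P'$, or a later piece in the respective group.

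Thus $x$ meets a $\vee$ piece $\tilde P$ of the group of $P$, at or above $P$. By feasibility, it meets no piece of $B$ below $\tilde P$ and no other $\vee$ piece of $B$. If $P'$ has type $\wedge$ or is the end leaf, then $x$ meets a piece at or below $P'$, which is impossible. If $P'$ has type $\vee$, it must belong to the group of $\tilde P$. Since $x$ misses $P'$, the token of $P'$ comes from that group. Its cover contains $P'$ and $\tilde P$, and hence $P$, contradicting (i).

**Step 4: fractional allocation.** The *label* $\alpha$ of a token records its target $C_\alpha$, its level $k_\alpha$, and whether it is shifted. Let $p_\alpha$ be the probability that a token with this label survives, and ignore labels with $p_\alpha=0$. Put
$$b_{\alpha,z}=\mathbb E[x_zE_z;\ \alpha\text{ survives and covers }z],\qquad b_z=\sum_\alpha b_{\alpha,z},\qquad u_\alpha=\sum_{z:b_z>0}\frac{b_{\alpha,z}}{b_z}.$$
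By (ii), $\sum_zb_{\alpha,z}\le4k_\alpha p_\alpha$ and
$$\mathbb E[x_zE_z]\le4\mathbb P[z\in x]+\mathbb E[x_zE_z;\text{ root hot}]+b_z.$$
The square roots of the first terms sum to at most $2V$, by Lemma 1(b). Let $\tau$ be the root threshold. By Cauchy–Schwarz and (5), the square roots of the second terms sum to at most $\sqrt{n(\tau+4)e^{-\tau/4}}\le\sqrt{\tau+4}=O(V)$. Another application of Cauchy–Schwarz gives
$$\kappa\le O(V)+\sum_\alpha\sum_{z:b_z>0}\frac{b_{\alpha,z}}{\sqrt{b_z}}\le O(V)+2\sum_\alpha\sqrt{u_\alpha k_\alpha p_\alpha}.\tag{7}$$

Every index in a target corresponds to an actual piece. If a target $C$ has $l$ pieces, all covers whose targets lie in $C$ are contained in $C$ and the next $2l$ pieces. Piece sizes in a group differ by less than a factor of two. Writing $|C|$ for the number of leaves, we obtain $\sum_{\alpha:C_\alpha\subseteq C}u_\alpha\le5|C|$.

Let $n_\alpha=\lfloor u_\alpha\rfloor$ if the target is top, and $n_\alpha=\lceil u_\alpha\rceil$ otherwise. Then
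$$\sum_\alpha\sqrt{u_\alpha k_\alpha p_\alpha}\le\sum_\alpha\sqrt{n_\alpha k_\alpha p_\alpha}+\sum_{\alpha:\,C_\alpha\text{ top}}\sqrt{k_\alpha p_\alpha}.\tag{8}$$

**Step 5: the first sum in (8).** Treat shifted and unshifted labels separately. Within either kind, (6) shows that a non-top target has only one label. Distinct targets have distinct leaf sets, which are nested or disjoint, so fewer than $2|C|$ targets lie in $C$. Hence
$$\sum_{\alpha:C_\alpha\subseteq C}n_\alpha\le7|C|.$$
Make seven copies of $\mathcal Z$. Processing targets from smallest to largest, assign each $\alpha$ exactly $n_\alpha$ unused copies of leaves in $C_\alpha$. Fix one of the seven copies, and let $L_\alpha\subseteq C_\alpha$ be the disjoint sets assigned there. We build a scheme from the labels with non-empty $L_\alpha$.

The survival of $\alpha$ implies that one variable from Step 2 equals one. This is $Y_{C_\alpha,k_\alpha}$ if $\alpha$ is unshifted, and $Y_{I,k_\alpha}$ with $I^-=C_\alpha$ if it is shifted. Distinct labels of one kind use distinct variables.

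Using fresh randomness for each label, couple this variable with independent Bernoulli variables $(Y_z)_{z\in L_\alpha}$ of mean $e^{-k_\alpha/4}$. Do so symmetrically in $z$, and so that some $Y_z$ equals one whenever the label's variable does. This is possible because $\mathbb P[\text{some }Y_z=1]\ge e^{-k_\alpha/4}$. Whenever $\alpha$ survives, add to $A$ a uniformly chosen $z\in L_\alpha$ with $Y_z=1$.

By (iii), $A$ is feasible. Giving unassigned leaves level one and independent $Y_z$, we obtain a scheme with $k_z=k_\alpha/4\ge1$ and $\mathbb P[z\in A]=p_\alpha/|L_\alpha|$ for $z\in L_\alpha$. Thus $\sum_\alpha\sqrt{|L_\alpha|k_\alpha p_\alpha}\le2W$. Summing over the seven copies and two kinds, and using subadditivity of the square root, bounds the first sum in (8) by $28W$.

**Step 6: the second sum in (8).** An owner $B$ has $O(\log^2(2n_B))$ groups. Each group has $O(\log(2n_B))$ top clusters, and each of those has $O(\log(2n_B))$ labels. Every such label has $p_\alpha\le\mathbb P[x\text{ meets }B]$ and $k_\alpha<\tau_B\le8V_B\log(2n_B)$. Since $V_B\ge\sqrt{n_B}$, their total contribution is
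$$O\big(n_B^{-1/4}\log^{9/2}(2n_B)\big)\,V_B\sqrt{\mathbb P[x\text{ meets }B]}.$$
Owners with $n_B\in[2^i,2^{i+1})$ are disjoint, because nested owners differ in size by a factor of at least two. By Lemma 1(b), the second sum in (8) is at most $V\sum_iO\big((i+1)^{9/2}2^{-i/4}\big)=O(V)$. Together with (7), this proves the lemma. ∎

### C.2 A Gaussian Game

A *signal rule* draws a hidden variable. On each round, it computes a linear function $f^t$ from that variable and the earlier plays and observations. In the *Gaussian game*, the agent observes $y^t=f^t(X^t)+Z^t$, where the $Z^t$ are independent standard normal variables. Let
$$\Psi=\max_{x\in\mathcal X}\sum_{t=1}^T\big(f^t(x)-f^t(X^t)\big).$$

**Lemma 5.** *There are universal $c',\delta_0>0$ such that, for $\delta\le\delta_0$ and $T$ above a polynomial in $n$ and $1/\delta$, every agent faces a signal rule with $|f^t|\le T^{-1/3}$ on $\mathcal X$ and*
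$$\mathbb P\big[\Psi\ge c'\big(\kappa+\sqrt{n\log(1/\delta)}\big)\sqrt T\big]\ge2\delta.$$

*Proof.* It suffices to force each of the two terms separately.

**Preparing a scheme.** Take a scheme of value at least $W/2$, and put $p_z=\mathbb P[z\in A]$. Let $\nu^0$ be the plan that chooses actions in proportion to their leaf counts. Identity (2), with unit masses on the leaves, gives $\sum_zx_z/\nu^0_z=n$ for all $x\in\mathcal X$.

Discard leaves with $p_z<\epsilon\nu^0_z/\log(2n)$, where $\epsilon<1/e$. Since $k_z\le\log(1/p_z)$ and $\nu^0_z\ge1/n$, each discarded leaf has $k_zp_z\le\epsilon(2+\log(1/\epsilon))\nu^0_z$. By Lemma 1(b) and $V\le\sqrt e\,W$, a small universal $\epsilon$ loses value at most $W/4$.

Choose a *default* action at each state. Take a non-leaf action if there is one, and otherwise take the leaf with the smallest remaining contribution. Let $F$ be the set of non-default leaves that were not discarded. Then
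$$\sum_{z\in F}\sqrt{k_zp_z}\ge W/8.$$
Every feasible subset of $F$ equals $x\cap F$ for some $x\in\mathcal X$: take the actions leading to that subset, and default actions elsewhere. For the $\kappa$ term, all vectors are restricted to $F$.

Couple the scheme with a standard normal vector $\chi$ so that $Y_z=1$ exactly when $|\chi_z|$ is in its upper tail of probability $e^{-k_z}$. Take the signs of $\chi$ independent of everything else. By Jensen's inequality,
$$\mathbb P[|\chi_z|\ge a]=e^{-a^2/2}\,\mathbb Ee^{-a|\chi_z|}\ge e^{-a^2/2-a}.$$
As $k_z\ge1$, it follows that $Y_z=1$ implies $|\chi_z|\ge\sqrt{k_z/2}$.

The vector $\hat x_z=\mathbb 1\{z\in A,\ \chi_z>0\}$ is the restriction of a pure policy and has mean $m_z=p_z/2$. Independence of the signs makes $J=\mathbb E[\hat x\chi^\top]$ diagonal. The numbers $j_z=J_{zz}/\sqrt{m_z}$ satisfy $\frac12\sqrt{k_zp_z}\le j_z\le1$. Put $j=\sum_zj_z$. By Lemma 4 and Proposition 1,
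$$\kappa=O(j),\qquad\sigma^2:=\max_{x\in\mathcal X}\sum_{z\in F}\frac{x_z}{m_z}=O(n\log(2n))=O(j^2).\tag{9}$$

**The $\kappa$ term.** Draw independent $\theta_z\sim\mathcal N(0,1/(Tm_z))$. Let $\hat\theta^t$ be the posterior mean after round $t$, and set
$$f^t(x)=\langle\theta-\hat\theta^{t-1}-\ell,x\rangle,\qquad\ell_z=\frac{2^{-5/2}j_z}{m_z\sqrt T}.$$
Subtracting the posterior mean, as in the feedback code of Schalkwijk and Kailath (1966), prevents the agent from profiting from what it learns. The vector $\ell$ charges it for sampling.

The agent knows the offsets $\hat\theta^{t-1}+\ell$. Given the final transcript $\mathcal H$, the vector $\theta-\hat\theta^T$ is therefore centered Gaussian with precision
$$\Lambda=T\operatorname{diag}(m)+\sum_tX^tX^{t\top}.$$
Let $N_z=\sum_tX_z^t$ and $\tilde\Lambda=J^{-1}\Lambda J^{-1}$. We may represent $\theta-\hat\theta^T$ as $J^{-1}\tilde\Lambda^{-1/2}\chi$, with $(\chi,\hat x)$ independent of $\mathcal H$. Jensen's inequality in an eigenbasis of $\tilde\Lambda$ gives
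$$\mathbb E[\langle\theta-\hat\theta^T,\hat x\rangle\mid\mathcal H]=\operatorname{tr}\tilde\Lambda^{-1/2}\ge\sum_z(\tilde\Lambda_{zz})^{-1/2}=\sum_z\frac{J_{zz}}{\sqrt{Tm_z+N_z}}.$$
Put $a_z=N_z/(Tm_z)$ and $U=\sum_t\langle\hat\theta^T-\hat\theta^{t-1},m-X^t\rangle$. Using $\hat x$ as the comparator,
$$\mathbb E[\Psi\mid\mathcal H]\ge U+\sqrt T\sum_zj_z\Big((1+a_z)^{-1/2}+2^{-5/2}(a_z-1)\Big)\ge U+j\sqrt{T/2}.$$
The last step holds because the bracket is convex and minimized at $a_z=1$.

Each term of $U$ is the conditional expectation, given $\mathcal H$, of $\langle\theta-\hat\theta^{t-1},m-X^t\rangle$. This variable has mean zero. Its variance is at most $4\sigma^2/T$, because posterior covariances are bounded by the prior covariance. Thus $\mathbb EU=0$ and $\operatorname{Var}U\le4\sigma^2T$. The Gaussian Poincaré inequality similarly gives $\operatorname{Var}(\Psi\mid\mathcal H)\le4\sigma^2T$.

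Apply Cantelli's inequality with deviation $j\sqrt T/4$, first to $U$ and then conditionally to $\Psi$. This gives
$$\mathbb P\big[\Psi\ge j\sqrt T/5\big]\ge\Big(\frac{j^2}{j^2+64\sigma^2}\Big)^2,$$
which is at least a universal constant by (9).

Finally, each $1/m_z$ is polynomially bounded in $n$. Doob's inequality for $\hat\theta^t$ gives $\mathbb E\max_{t,x}|f^t(x)|\le\operatorname{poly}(n)/\sqrt T$. Setting the signals to zero from the first round on which they would exceed $T^{-1/3}$ changes the game with probability at most $\operatorname{poly}(n)T^{-1/6}$. A sufficiently small $\delta_0$ completes this case.

**The confidence term.** We use a change of measure, as in Gerchinovitz and Lattimore (2016). Let $\mathbb P_0$ be the law of the game with zero signals, and let $q$ be the average over $t$ of the law of $X^t$ under $\mathbb P_0$.

There are at least $n/2$ non-default leaves. Their indicators and the constant function are linearly independent on $\mathcal X$, because some policy contains none of them and some policy contains any one of them alone. The linear functions with $q$-mean zero therefore form a space of dimension at least $n/2$.

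This space contains an $f$ with $\max f=\max|f|=1$ and $\mathbb E_qf^2\le2/n$. If a non-zero function in it has second moment zero, rescale that function. Otherwise, take an orthonormal basis $(f_i)$ and a policy $x_0$ with $\sum_if_i(x_0)^2\ge n/2$, and rescale $\sum_if_i(x_0)f_i$. In both cases, change the sign if necessary.

Let $\mathbb P_1$ be the law with signals $f^t=af$, where $a=\sqrt{n\log(1/(16\delta))/(3T)}$. For large $T$, $a\le T^{-1/3}$. The chain rule gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12Ta^2\,\mathbb E_qf^2\le\tfrac13\log\frac1{16\delta}.$$
Let $\mathcal E$ be the event $\frac1T\sum_tf(X^t)\le\frac12$. Markov's inequality applied to $1+\frac1T\sum_tf(X^t)$ gives $\mathbb P_0[\mathcal E]\ge1/3$. Data processing gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0[\mathcal E]\log\frac1{\mathbb P_1[\mathcal E]}-\log2.$$
Hence $\mathbb P_1[\mathcal E]\ge2\delta$. On $\mathcal E$ we have $\Psi\ge aT/2$, which suffices when $\delta_0\le1/256$. ∎

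### C.3 Bounded Returns

*Proof of Theorem 2.* Take $G=1$. Consider the POHP in which, at each sequence, the daimon either selects a child state or terminates with reward $0$ or $-1$.

Every linear loss $f:\mathcal X\to[0,1]$ is the negative expected return of some daimon policy in this POHP. We prove this by induction. At a leaf, the loss is a constant, which the daimon uses as the probability of reward $-1$. At any other sequence, distribute constants so that $f=\sum_sf_s$ over child states, with each $f_s\ge0$. Then $\sum_s\max f_s=\max f\le1$. The daimon selects $s$ with probability $\max f_s$ and continues with the loss $f_s/\max f_s$. With the remaining probability, it terminates with reward zero.

Let $\Gamma$ and $\varphi$ be the standard normal distribution function and density. Any bandit algorithm can play the Gaussian game by receiving $(\Gamma(y^t)-3/2)/2$ as its return. Take the signal rule that Lemma 5 provides against this agent, and let $\varepsilon=T^{-1/3}$. In the POHP, the daimon uses
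$$r^t(x)=\Gamma(Z^t)+\varphi(Z^t)f^t(x),\qquad\upsilon^t(x)=\frac{r^t(x)-3/2}2\in[-1,0].$$
A shared baseline with a modulated signal also appears in Bacchiocchi et al. (2026). The daimon passes $\Gamma^{-1}(r^t(X^t))$ to the signal rule, and it switches to zero signals if this is ever undefined.

We compare one observation in the two games. For $|b|\le\varepsilon$, these are $\Gamma(Z)+b\varphi(Z)$ and $\Gamma(Z+b)$. When $\varepsilon$ is small and $|y|\le\varepsilon^{-1/4}$, the map $y\mapsto\Gamma(y)+b\varphi(y)$ is increasing. Its value is $\Gamma(y')$ for some $y'$ with $|y'-y|\le2\varepsilon$.

Restrict the first law to $|Z|\le\varepsilon^{-1/4}$, and restrict the second to the image of that interval. Both restrictions have mass $1-O(\varepsilon^4)$. Their densities at $\Gamma(y')$ are
$$p=(1-by)^{-1}\qquad\text{and}\qquad p'=e^{by'-b^2/2}.$$
Hence $\log(p'/p)=O(\varepsilon^2(1+y^2))$ and $\int(\sqrt p-\sqrt{p'})^2=O(\varepsilon^4)$. The Hellinger affinity of the two laws is therefore at least $1-O(\varepsilon^4)$.

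This bound is uniform over histories and hidden variables. Integrating one round at a time, the joint laws of the hidden variable and the transcript have affinity at least $(1-O(\varepsilon^4))^T$. Their total variation distance is $O(\sqrt T\varepsilon^2)=O(T^{-1/6})$, which is at most $\delta/4$ for large $T$. The event in Lemma 5 thus has probability at least $7\delta/4$ in the POHP.

Finally,
$$\rho^{1:T}(x)=\tfrac12\sum_t\varphi(Z^t)\big(f^t(x)-f^t(X^t)\big).$$
The variable $Z^t$ is independent of the past, of $f^t$, and of $X^t$, and $\mathbb E\varphi(Z^t)=1/(2\sqrt\pi)$. Apply the Azuma–Hoeffding inequality with a union bound over at most $2^n$ policies. With probability at least $1-\delta/4$,
$$\max_x\rho^{1:T}(x)\ge\frac{\Psi}{4\sqrt\pi}-O\Big(T^{1/6}\sqrt{n+\log(1/\delta)}\Big).$$
For $T$ above a polynomial in $n$ and $1/\delta$, the claimed bound therefore holds with $c=c'/8$ and with probability at least $3\delta/2$. ∎
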